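\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{{\bf x}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The score identity for $L^p$-trained noise predictors in DDPMs:\\
non-Gaussian examples and a threshold at $p=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a denoising diffusion probabilistic model (DDPM), the noise predictor that minimizes the squared error is a fixed multiple of the score, whatever the data distribution. We ask how far this identity extends when the exponent $2$ in the loss is replaced by $p$. Gaussian data satisfy it for every $p$. For $p\ge4$, in every dimension and at any prescribed timestep, we prove that some non-Gaussian data satisfy it if and only if $p$ is not an even integer. The examples bifurcate from Gaussian distributions. Their absence for even $p$ has an arithmetic cause: the cycle polynomial of the derangements of an odd number of points has no negative integer root. For the coordinatewise loss we also prove that there are no examples for $p$ in an interval just below $4$.
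\end{abstract}

\section{Introduction}

A DDPM \cite{Ho} is trained to recover the noise $\epsilon_t$ from a noisy sample $\bx_t$. It can be used as a score model because the optimal predictor $\epsilon_\theta$ satisfies
\begin{equation}\label{score}
\nabla\log q_t(\bx_t)=-\frac1{\sqrt{1-\bar\alpha_t}}\,\epsilon_\theta(\bx_t,t),
\end{equation}
where $q_t$ is the density of $\bx_t$. This is a form of Tweedie's formula. Yun \cite{Yun} obtains it directly from the training objective: the first variation of the squared error gives $\epsilon_\theta(\bx_t,t)=\E[\epsilon_t\mid\bx_t]$, and \eqref{score} follows. The exponent $2$ is what makes the first variation linear. In this work we ask for which other exponents $p$ these two conclusions survive for even one non-Gaussian data distribution.

Two lines of work are closest to this question. Letac, Mattner and Piccioni \cite{LMP} proved that a distribution whose exponential tilts are all symmetric is Gaussian. They conjectured that on the line it is enough for the mean of every tilt to be a median; see also \cite{BH}. Their condition is the case $p=1$ of our problem. Our examples show that the analogue of their conjecture is false for every $p>4$ that is not an even integer. Barnes, Dytso, Liu and Poor \cite{B1,B2} studied when the $L^p$-optimal estimator in Gaussian noise is \emph{linear}. They found only Gaussian priors for $1\le p\le2$, and periodically modulated Gaussian priors for every $p>2$. Those examples do not satisfy \eqref{score}, because a linear posterior mean forces a Gaussian prior. We borrow their idea of periodic modulation. Our equation is nonlinear in the prior, however, and both the threshold and the role of the even integers are different.

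We first fix the definitions. Let $q$ be any probability distribution on $\R^d$, let $\bar\alpha_t\in(0,1)$, and let
\[
\bx_t=\sqrt{\bar\alpha_t}\,\bx_0+\sqrt{1-\bar\alpha_t}\,\epsilon_t,
\]
where $\bx_0\sim q$ and $\epsilon_t\sim\mathcal N(0,I)$ are independent. For $p>1$, let $\Lambda$ be either the \emph{Euclidean loss} $\Lambda(u)=|u|^p$ or the \emph{coordinatewise loss} $\Lambda(u)=\sum_i|u_i|^p$. Define
\[
\epsilon_\theta(\cdot,t)=\operatorname*{argmin}_{f}\ \E\,\Lambda\big(\epsilon_t-f(\bx_t)\big),
\]
with the minimum taken over all measurable $f$. By strict convexity the minimizer is unique almost everywhere, and it minimizes the conditional expectation given $\bx_t$. We say that $q$ is \emph{$p$-exact at timestep $t$} if this predictor satisfies \eqref{score} almost everywhere. The \emph{posterior skewness} of $q$ is the supremum, over $\bx_t$ and $i$, of the absolute standardized third central moment of the $i$th coordinate of $\bx_0$ given $\bx_t$. A constant coordinate contributes $0$. Gaussian distributions are allowed to be degenerate.

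\begin{thm}\label{ex}
Let $p>4$ not be an even integer. For either loss, every $d$ and every $\bar\alpha_t\in(0,1)$, there is a non-Gaussian distribution with a positive real-analytic density on $\R^d$ that is $p$-exact at timestep $t$. Its posterior skewness can be made arbitrarily small.
\end{thm}

\begin{thm}\label{even}
Let $p\ge4$ be an even integer. For either loss and every $d$, a distribution that is $p$-exact at one timestep is Gaussian.
\end{thm}

\begin{thm}\label{below}
Consider the coordinatewise loss, and let $q$ be $p$-exact at one timestep.
\begin{enumerate}
\item[(i)] There is an absolute constant $p_0\in(3,4)$ such that $q$ is Gaussian whenever $p_0<p<4$.
\item[(ii)] For every $p\in(1,4)\setminus\{2\}$ there is $\delta_p>0$, depending only on $p$, such that $q$ is Gaussian whenever its posterior skewness is at most $\delta_p$.
\end{enumerate}
\end{thm}

The proofs are given in Sections 2, 3 and 4. On the line, Theorem \ref{even} says that the data are Gaussian as soon as a single posterior central moment of odd order at least three vanishes identically. This is elementary for the third moment, which is a cumulant. For the higher moments it rests on the arithmetic Lemma \ref{arith}. Together the theorems give the following classification.

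\begin{cor}\label{class}
Let $p>p_0$ for the coordinatewise loss, or $p\ge4$ for the Euclidean loss. In every dimension and at every timestep, a non-Gaussian $p$-exact distribution exists if and only if $p>4$ and $p$ is not an even integer.
\end{cor}

\begin{proof}
Theorem \ref{ex} gives the examples. Theorems \ref{even} and \ref{below}(i) cover all the other exponents.
\end{proof}

For $1<p\le p_0$, $p\ne2$, we prove only Theorem \ref{below}(ii), and we do not know whether its skewness hypothesis can be dropped. We do not treat $p=1$. The distribution in Theorem \ref{ex} depends on the timestep. The next result, proved in Section 5, shows that on the line no example works for a whole interval of noise levels.

\begin{prop}\label{iso}
Let $d=1$, $p>4$, and let $q$ be non-Gaussian. The values of $\bar\alpha_t$ at which $q$ is $p$-exact have no accumulation point in $(0,1)$.
\end{prop}

All the proofs start from the same description of the posterior. Put $\beta=\bar\alpha_t/(1-\bar\alpha_t)$ and
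\[
\mu(dx)=e^{-\beta|x|^2/2}q(dx),\qquad L(z)=\int e^{z\cdot x}\mu(dx),\qquad
P_y(dx)=\frac{e^{y\cdot x}}{L(y)}\,\mu(dx).
\]
The dot product is bilinear on $\C^d$, and $L$ is entire. The law of $\bx_0$ given $\bx_t$ is $P_y$ with $y=\sqrt{\bar\alpha_t}\,\bx_t/(1-\bar\alpha_t)$. We write $\E_y$ for expectation with $X\sim P_y$. On $\R^d$ we put $k=\log L$ and $m(y)=\nabla k(y)=\E_yX$.

\begin{lem}\label{ref}
The distribution $q$ is $p$-exact at timestep $t$ if and only if
\begin{equation}\label{eq}
\E_y\,\nabla\Lambda\big(X-m(y)\big)=0\qquad\text{for all }y\in\R^d.
\end{equation}
This holds when $q$ is Gaussian. If $L$ has no zero in $\C^d$, then $q$ is Gaussian.
\end{lem}

\begin{proof}
By the case $p=2$, the identity \eqref{score} says that $\E[\epsilon_t\mid\bx_t]$ minimizes the conditional loss. Since $\epsilon_t-\E[\epsilon_t\mid\bx_t]=-\sqrt\beta\,(\bx_0-m(y))$, the first-order condition is \eqref{eq}, whose left side is continuous in $y$. Gaussian data have symmetric posteriors, so they satisfy it.

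We have $|L(z)|\le e^{|z|^2/(2\beta)}$. If $L$ has no zero, then $\log L$ is a polynomial of degree at most two, by the Borel--Carath\'eodory inequality. Thus $P_0$ is Gaussian, and so is the probability measure $q\propto e^{\beta|x|^2/2}P_0$.
\end{proof}

\section{Proof of Theorem \ref{ex}}

Let $Z\sim\mathcal N(0,1)$ and
\[
\psi(u)=\sgn(u)|u|^{p-1},\qquad \kappa=\E|Z|^p,\qquad M(x)={}_1F_1\big(1-\tfrac p2;\tfrac32;x\big).
\]
Expanding the sine gives $\E[\psi(Z)\sin\xi Z]=\kappa\xi\,{}_1F_1(\frac{p+1}2;\frac32;-\xi^2/2)$. By Kummer's transformation, for every $p>1$,
\begin{equation}\label{symbol}
\lambda_0(\xi):=\E\big[(\psi(Z)-\kappa Z)\sin\xi Z\big]
=\kappa\xi e^{-\xi^2/2}\big(M(\xi^2/2)-1\big).
\end{equation}
This is the Fourier multiplier that appears when \eqref{eq} is linearized at a Gaussian on the line. In the rest of this section, $p>4$ is not an even integer.

\begin{lem}\label{kummer}
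The function $\lambda_0$ has a largest positive zero, and this zero is simple.
\end{lem}

\begin{proof}
We use the following facts from \cite[\S\S13.2, 13.7, 13.9]{DLMF}. With $a=p/2-1$, the function $M$ solves $xM''+(\frac32-x)M'+aM=0$. It has exactly $N=\lceil a\rceil\ge2$ positive zeros, all simple. Since $a$ is not an integer, $|M(x)|\to\infty$ as $x\to\infty$.

We first find $x_1>0$ with $M(x_1)>1$. If $N$ is even, then $M\to+\infty$ and there is nothing to prove. Let $N\ge3$ be odd. The function $f(\xi)=\xi e^{-\xi^2/4}M(\xi^2/2)$ satisfies
\[
f''+Qf=0,\quad f(0)=0,\quad f'(0)=1,\qquad Q=Q_0-\xi^2/4,\quad Q_0=p-\tfrac12<2N+\tfrac32 .
\]
It is positive between its last two zeros $z_{N-1}<z_N$. Let $\xi_*$ be a maximum point there. Then $Q(\xi_*)>0$, since otherwise $f$ would have no further zero. The function $f^2+f'^2/Q$ has derivative $-Q'f'^2/Q^2\ge0$ on $[0,\xi_*]$. Hence $f(\xi_*)\ge Q_0^{-1/2}$, that is,
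\[
M(\xi_*^2/2)\ge \frac{e^{\xi_*^2/4}}{\xi_*\sqrt{Q_0}}.
\]
Sturm comparison gives $z_{N-1}\ge(N-1)\pi/\sqrt{Q_0}$ and $\xi_*-z_{N-1}\ge\pi/(2\sqrt{Q(z_{N-1})})$.

If $N\ge5$, then $\xi_*^2\ge\pi^2(N-\frac12)^2/(2N+\frac32)>3N>Q_0$. The lower bound therefore exceeds $e^{\xi_*^2/4}/\xi_*^2>1$. If $N=3$, then $z_2\ge2\pi/\sqrt{7.5}>2.29$, so $Q(z_2)<6.5$ and $\xi_*>2.29+0.61=2.9$. The lower bound then exceeds $e^{2.1}/(2.9\sqrt{7.5})>8.1/8$. In both cases we take $x_1=\xi_*^2/2$.

Since $M(0)=1$, $M'(0)<0$ and $|M|\to\infty$, the equation $M=1$ has a largest positive root $x_0$. Suppose that $M'(x_0)=0$. The differential equation gives $M''(x_0)<0$. Hence $M<1$ on $(x_0,\infty)$, and $x_1<x_0$. Sonin's function $S=M^2+xM'^2/a$ satisfies
\[
S'=2(x-1)M'^2/a,\qquad S(0)=S(x_0)=1.
\]
It follows that $S\le1$ on $[0,x_0]$, which contradicts $M(x_1)>1$.
\end{proof}

For the coordinatewise loss, a product of one-dimensional examples is an example. We therefore consider the Euclidean loss, and modulate the first coordinate of a Gaussian that is narrow in the other directions. Let $Z'\sim\mathcal N(0,I_{d-1})$, with $Z'=0$ if $d=1$. For $0\le\eta\le1$ put
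\begin{align*}
\psi_\eta(u)&=u\,\E\big[(u^2+\eta^2|Z'|^2)^{p/2-1}\big],& \kappa_\eta&=\E[Z\psi_\eta(Z)],\\
\Psi_\eta(u)&=\psi_\eta(u)-\kappa_\eta u,& \lambda_\eta(\xi)&=\E[\Psi_\eta(Z)\sin\xi Z].
\end{align*}
For $\eta=0$ this agrees with \eqref{symbol}. Let $\sigma=p+d-1$.

\begin{lem}\label{fourier}
For all sufficiently small $\eta>0$, the function $\lambda_\eta$ has a largest positive zero $\omega_0$, and this zero is simple. There are also $c,C>0$ such that
\begin{align}
|\lambda_\eta(\xi)|&\ge c\,\xi^{-\sigma} &&(\xi\ge2\omega_0),\label{low}\\
|\lambda_\eta^{(n+j)}(\xi)|&\le C^{n+1}\sqrt{n!}\,(1+|\xi|)^{-\sigma-j} &&(\xi\in\R,\ n\ge0,\ 0\le j\le3).\label{up}
\end{align}
\end{lem}

\begin{proof}
Away from the origin, the Fourier transform of $|u|^p$ on $\R^d$ is a nonzero constant times $|\xi|^{-d-p}/\Gamma(-p/2)$; see \cite[Ch.~II, \S3.3]{GS}. It does not vanish, because $p$ is not an even integer. Put $g(\xi)=e^{-\xi^2/2}$. For $0<\eta\le1$ we have $\lambda_\eta=T*g$, where the tempered distribution $T$ is a fixed multiple of the Fourier transform of $\Psi_\eta$. For $\xi\ne0$,
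\[
T(\xi)=A\,\xi\int_{\R^{d-1}}(\xi^2+|\zeta|^2)^{-(d+p)/2}e^{-\eta^2|\zeta|^2/2}\,d\zeta ,
\]
where the real constant $A\ne0$ depends only on $p$ and $d$. For $d=1$ the integral means evaluation at $\zeta=0$.

Using a smooth cutoff with values in $[0,1]$, write $T=T_1+T_2$, where $T_1$ is supported in $[-2,2]$ and $T_2$ vanishes on $[-1,1]$. Since $|\Psi_\eta(u)|\le C(1+|u|)^{p-1}$, the order and the norm of $T_1$ are bounded uniformly in $\eta$. Cram\'er's bound for Hermite polynomials gives $|g^{(n)}(\xi)|\le2\sqrt{n!}\,e^{-\xi^2/4}$. Thus
\[
|T_1*g^{(n)}(\xi)|\le C^{n+1}\sqrt{n!}\,e^{-\xi^2/8}
\]
uniformly in $\eta$. For fixed $\eta>0$ we have $|T_2^{(j)}(\xi)|\le C(1+|\xi|)^{-\sigma-j}$ for $j\le3$. Now \eqref{up} follows from $\lambda_\eta^{(n+j)}=T_1*g^{(n+j)}+T_2^{(j)}*g^{(n)}$.

The function $T_2/A$ is bounded, nonnegative on $(0,\infty)$, and at least $c\xi^{-\sigma}$ on $[2,\infty)$, with constants independent of $\eta$. So there are $\Xi$ and $c>0$, independent of $\eta$, such that $|\lambda_\eta(\xi)|\ge c\xi^{-\sigma}$ for $\xi\ge\Xi$. As $\eta\to0$, we have $\lambda_\eta\to\lambda_0$ in $C^1$ on compact sets. By Lemma \ref{kummer}, for small $\eta$ there is a simple zero $\omega_0$ near the largest zero of $\lambda_0$, and no zero to its right. This also gives \eqref{low}.
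\end{proof}

Fix such an $\eta$. For $s\ge0$, let $\mathcal A^s$ be the Banach algebra of real $2\pi$-periodic functions with finite norm $\sum_l e^{|l|}(1+|l|)^s|\hat f_l|$. Its elements are real-analytic. Let $\mathcal V$ be the space of even functions of mean zero in $\mathcal A^0$, and let $\mathcal W$ be the space of odd functions in $\mathcal A^\sigma$. For $\omega>0$, $v\in\mathcal V$ and $w\in\mathcal W$, define
\begin{align*}
\mathcal F_1(\omega,v,w)(\varphi)&=\E\big[Z\,e^{w(\varphi)Z}\big(1+v(\varphi+\omega Z)\big)\big],\\
\mathcal F_2(\omega,v,w)(\varphi)&=\E\big[\Psi_\eta(Z)\,e^{w(\varphi)Z}\big(1+v(\varphi+\omega Z)\big)\big].
\end{align*}
Both are odd in $\varphi$, and both vanish when $v=w=0$.

We check that $\mathcal F=(\mathcal F_1,\mathcal F_2)$ is a $C^2$ map into $\mathcal W\times\mathcal W$. Expanding the exponential gives
\[
\mathcal F_2=\sum_{n\ge0}\frac{w^n}{n!}\,B_n(\omega)(1+v),\qquad
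B_n(\omega)e^{il\varphi}=i^{1-n}\lambda_\eta^{(n)}(l\omega)\,e^{il\varphi}.
\]
By \eqref{up}, the operator $B_n(\omega):\mathcal A^0\to\mathcal A^\sigma$ is $C^2$ in $\omega$ in the operator norm. It and its first two derivatives have norm at most $C^{n+1}\sqrt{n!}$, locally uniformly in $\omega>0$. Hence the series converges locally uniformly together with two derivatives. The same applies to $\mathcal F_1$, since $\xi e^{-\xi^2/2}$ also satisfies \eqref{up}.

Write $v=\sum_{l\ge1}v_l\cos l\varphi$ and $w=\sum_{l\ge1}w_l\sin l\varphi$. The derivative $D(\omega)$ of $\mathcal F$ in $(v,w)$ at the origin has the sine coefficients
\[
\big(w_l-l\omega e^{-l^2\omega^2/2}v_l,\ \ -\lambda_\eta(l\omega)v_l\big).
\]
By \eqref{low}, the kernel of $D(\omega_0)$ is spanned by $e_0=(\cos\varphi,\ \omega_0e^{-\omega_0^2/2}\sin\varphi)$. Its range consists of all pairs whose second component has no $\sin\varphi$ term. Since $\lambda_\eta'(\omega_0)\ne0$, the vector $D'(\omega_0)e_0$ is not in this range.

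The Crandall--Rabinowitz theorem \cite[Theorem 1.7]{CR} applies to a $C^2$ map of Banach spaces with $\mathcal F(\omega,0)=0$, when $D(\omega_0)$ has kernel $\R e_0$ and has a range of codimension one that does not contain $D'(\omega_0)e_0$. It yields a continuous curve of zeros $(\omega(s),\,se_0+o(s))$ through $(\omega_0,0)$. We thus obtain zeros $(\omega,v,w)$ of $\mathcal F$ with $v$ nonconstant and $\sup|v|$ arbitrarily small. Take one with $\sup|v|<1$, write $x=(x_1,x')$, and put
\[
\mu(dx)=\big(1+v(\omega x_1)\big)\exp\Big(-\frac{x_1^2}2-\frac{|x'|^2}{2\eta^2}\Big)\,dx .
\]

Let $y=(y_1,y')\in\R^d$. Since $w$ is bounded and continuous, there is $b\in\R$ with $b+w(\omega b)=y_1$. Under $P_y$, the variable $X_1-b$ has density proportional to
\[
e^{w(\omega b)u}\big(1+v(\omega b+\omega u)\big)e^{-u^2/2},
\]
and $X'-\eta^2y'$ is independent of it and distributed as $\eta Z'$. The equation $\mathcal F_1=0$ at $\varphi=\omega b$ says that $m(y)=(b,\eta^2y')$. The equation $\mathcal F_2=0$ then gives $\E_y\psi_\eta(X_1-b)=0$, which is the first component of \eqref{eq}. The other components vanish by symmetry.

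Condition \eqref{eq} is preserved by dilations of $\mu$. So for $0<a<\beta^{-1/2}$ the probability density
\[
q(x)\propto\Big(1+v\Big(\frac{\omega x_1}a\Big)\Big)
\exp\Big(\frac{\beta|x|^2}2-\frac{x_1^2}{2a^2}-\frac{|x'|^2}{2a^2\eta^2}\Big)
\]
is $p$-exact at timestep $t$. It is not Gaussian, since $\log(1+v)$ is bounded and nonconstant. Every posterior density is within a factor $1+O(\sup|v|)$ of a Gaussian density, so the posterior skewness is $O(\sup|v|)$. \qed

\section{Proof of Theorem \ref{even}}

For integers $j\ge0$ and $n\ge1$ put
\begin{equation}\label{cj}
c_j(n)=\frac{d^j}{dw^j}\Big[(1+w)^ne^{-nw}\Big]_{w=0}
=\sum_{h=0}^{\min(j,n)}\binom jh\binom nh h!\,(-n)^{j-h}.
\end{equation}
By the exponential formula, $c_j(n)=(-1)^jD_j(-n)$, where $D_j(x)$ is the generating polynomial of the derangements of $j$ points by their number of cycles. B\'ona \cite{Bona} showed that every negative integer is a limit of roots of $D_j$ as $j\to\infty$. We need to know that for odd $j$ no negative integer is a root.

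\begin{lem}\label{arith}
If $j\ge3$ is odd and $n\ge1$, then $c_j(n)\ne0$.
\end{lem}

The parity assumption cannot be omitted, since $c_4(2)=0$. We first deduce the theorem from the lemma. The method is to examine the leading term of $L$ at a complex zero, as in the Painlev\'e test.

Put $j=p-1$. The components of $\nabla\Lambda$ are homogeneous polynomials of degree $j$. For an entire function $f$ and a point $z$ with $f(z)\neq0$, set
\[
\mathcal E[f](z)=(\nabla\Lambda)(\partial_w)\left[\frac{f(z+w)}{f(z)}
\exp\Big(-\frac{w\cdot\nabla f(z)}{f(z)}\Big)\right]_{w=0}.
\]
This is a polynomial in the ratios $\partial^\alpha f/f$. On $\R^d$, $\mathcal E[L]$ is the left side of \eqref{eq}. By analytic continuation, $\mathcal E[L]=0$ wherever $L\ne0$. The equation $\mathcal E[f]=0$ is preserved when $f$ is multiplied by a constant, translated or dilated. It also passes to nonzero locally uniform limits.

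Suppose that $L$ has a zero. Choose a zero $z_0$ that minimizes
\[
\Phi(z)=|\Im z|+\sqrt{1+|\Re z|^2}.
\]
Since $L>0$ on $\R^d$, we have $\Im z_0\ne0$. The differential of $\Phi$ at $z_0$ is therefore $z\mapsto\Re(\nu\cdot z)$, where $\nu=a-ib$ with $a,b\in\R^d$ and $|a|<1=|b|$. In particular $\Re(\nu\cdot\nu)<0$.

Let $n\ge1$ be the order of $L$ at $z_0$. As $\tau\downarrow0$, the functions $\tau^{-n}L(z_0+\tau z)$ converge locally uniformly to a nonzero homogeneous polynomial $P(z)$ of degree $n$, and $\mathcal E[P]=0$. On each compact subset of the half-space $\Re(\nu\cdot z)<0$, these functions have no zero for small $\tau$, by the choice of $z_0$. By Hurwitz's theorem, $P$ has no zero in this half-space. By homogeneity it has no zero outside the complex hyperplane $\nu\cdot z=0$. Hence $P$ is a constant multiple of $(\nu\cdot z)^n$. At a point with $\nu\cdot z=1$ we obtain
\[
0=\mathcal E[P](z)=(\nabla\Lambda)(\partial_w)\big[(1+\nu\cdot w)^ne^{-n\nu\cdot w}\big]_{w=0}
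=c_j(n)\,(\nabla\Lambda)(\nu).
\]
Here $(\nabla\Lambda)(\nu)$ is either $p(\nu\cdot\nu)^{p/2-1}\nu$ or $p(\nu_i^{p-1})_i$, and both are nonzero. This contradicts Lemma \ref{arith}. Thus $L$ has no zero, and $q$ is Gaussian by Lemma \ref{ref}. \qed

\begin{proof}[Proof of Lemma \ref{arith}]
From \eqref{cj},
\[
c_0=1,\quad c_2=-n,\quad c_3=2n,\quad c_4=3n(n-2),\quad c_5=-4n(5n-6).
\]
Suppose that $c_j(n)=0$ with $j\ge5$ odd. Put $r=\min(j,n)$, $R=\max(j,n)$, $b=R-r$, and
\begin{equation}\label{Y}
Y(x)=\sum_{h=0}^r\binom rh\binom Rh h!\,(-x)^{r-h}
=r!\binom Rr\sum_{l=0}^r\binom rl\frac{(-x)^l}{(b+1)\cdots(b+l)} .
\end{equation}
Then $Y=r!\,L_r^{(b)}$, where $L_r^{(b)}$ is the Laguerre polynomial, and $Y(n)=0$. The zeros of $Y$ are simple, so $W=nY'(n)$ is a nonzero integer. We show that $r$ and $R$ are large, and then derive incompatible bounds for $|W|$. Throughout, $\ell$ denotes a prime and $v_\ell$ its valuation.

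\medskip\noindent\emph{Step 1: size bounds and congruences.}
All roots of $D_j$ are real and nonpositive; see \cite[Theorem 1.1]{Bona}, where this is credited to Brenti. Write $j=2s+1$. Derangements with $s$ cycles have cycle type $(3,2^{s-1})$. Those with $s-1$ cycles have type $(5,2^{s-2})$, $(4,3,2^{s-3})$ or $(3^3,2^{s-4})$. The ratio of the two counts is the sum of the absolute values of the roots, so
\begin{equation}\label{nb}
n\le\tfrac65(s-1)+(s-1)(s-2)+\tfrac4{27}(s-1)(s-2)(s-3)\le j^3/54 .
\end{equation}
If $j\ge n^2+n$, then $r=n$ and $b\ge n^2$. At $x=n$ the last sum in \eqref{Y} then alternates with terms of strictly decreasing size, so it is positive. Hence
\begin{equation}\label{jb}
j<n^2+n .
\end{equation}
Next,
\[
(-n)^{-j}c_j(n)=\sum_{h=0}^n\binom nh(-n)^{-h}\,j(j-1)\cdots(j-h+1)
\]
is a polynomial in $j$ with coefficients in $\mathbb Z[1/n]$. Consequently, for $i\ge0$,
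\begin{equation}\label{cong}
\ell\mid j-i\quad\Longrightarrow\quad\ell\mid n\,c_i(n).
\end{equation}
In particular, every odd prime factor of $j(j-2)(j-3)$ divides $n$.

\medskip\noindent\emph{Step 2: $R\ge3000$.}
Suppose first that some $\ell\ge5$ divides $j$. Then $\ell$ divides $n$, $r$, $R$ and $b$. We have $\sum_lt_l=0$, where $t_l=\binom R{r-l}(-n)^l/l!$. For $1\le l<\ell$, the last sum in \eqref{Y} shows that $v_\ell(t_l)>v_\ell(t_0)$. For $l\ge\ell$ we have $v_\ell(t_l)\ge l-\frac{l-1}{\ell-1}\ge\ell-1$. So the sum can vanish only if $v_\ell(t_0)\ge\ell-1$. By Kummer's theorem on carries,
\[
v_\ell(t_0)=v_\ell\binom Rr=v_\ell\binom{R/\ell}{r/\ell}\le\log_\ell(R/\ell).
\]
Thus $R\ge\ell^\ell\ge3125$.

Otherwise $j$ is a power of $3$. If $j=9$, then $21\mid n$, contrary to \eqref{nb}. If $j=27$, then \eqref{nb} and \eqref{cong} give $n\le364$, $15\mid n$ and $23\mid n(n-2)$. This leaves $n=255$ and $n=345$, and neither satisfies the further condition $11\mid n(5n-6)$. For $j=81,243,729,2187$, the number $n$ is divisible respectively by
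\[
3\cdot13\cdot79,\qquad3\cdot5\cdot241,\qquad3\cdot11\cdot727,\qquad3\cdot5\cdot19\cdot23 .
\]
Each of these exceeds $3000$, and so do all higher powers of $3$. This proves $R\ge3000$.

By \eqref{nb} and \eqref{jb}, either $R\le r^3/54$ or $R<r^2+r$. In both cases $r\ge55$, and then $r^2+r\le r^3/54$. The function $(r^3/54)^{1/r}$ decreases for $r\ge55$, so
\begin{equation}\label{large}
r\ge55,\qquad R\ge3000,\qquad R^{1/r}\le(55^3/54)^{1/55}<1.16 .
\end{equation}

\medskip\noindent\emph{Step 3: an upper bound for $|W|$.}
Let $\vartheta=x\,d/dx$. Laguerre's equation reads $\vartheta^2Y=(x-b)\vartheta Y-rxY$. By induction, for every polynomial $\Pi$ with integer coefficients, $\Pi(\vartheta)Y$ is a combination of $Y$ and $\vartheta Y$ with coefficients in $\mathbb Z[x]$. Hence $W$ divides $(\Pi(\vartheta)Y)(n)$.

The choice $\Pi(T)=\prod_{l=1}^r(l-T)$ removes all terms of $Y$ except the constant one, and gives
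\[
W\ \Big|\ (r!)^2\binom Rr .
\]
The choice $\Pi(T)=\prod_{h=1}^{\ell-1}(T-r+h)$ removes the terms $1\le h<\ell$ from the first sum in \eqref{Y}. The terms $h\ge\ell$ are divisible by $\ell$, so $(\Pi(\vartheta)Y)(n)\equiv(\ell-1)!\,(-n)^r\pmod\ell$. Therefore every prime factor of $W$ divides $n$.

Since $v_\ell(r!)\le r/(\ell-1)$ and $v_\ell\binom Rr\le\log_\ell R$, these two facts and \eqref{large} give
\begin{equation}\label{Wup}
|W|^{1/r}\le\prod_{\ell\mid n}1.16\,\ell^{2/(\ell-1)}\le26\,n^{1/4}.
\end{equation}
For the last inequality, the numbers $1.16\,\ell^{2/(\ell-1)-1/4}$ for $\ell=2,3,5,7,11$ are less than $3.91$, $2.65$, $1.74$, $1.37$, $1.03$, whose product is less than $26$. For $\ell\ge13$ they are less than $1$.

\medskip\noindent\emph{Step 4: a lower bound for $|W|$.}
The $r$-point Gauss quadrature for $x^be^{-x}dx$ on $(0,\infty)$ has positive nodes and weights, and it is exact up to degree $2r-1$. By \cite[(15.3.5)]{Sz}, its weight at the node $n$ is
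\[
\frac{R!}{r!\,n\,\big((L_r^{(b)})'(n)\big)^2}=\frac{R!\,r!\,n}{W^2}.
\]
Apply the quadrature to $x^r$ and to $1$, and keep only this node. This gives
\[
W^2\ge r!\,n^r\ge(rn/e)^r,\qquad W^2\ge(r!)^2\binom Rr\ge(rR/e^2)^r .
\]
If $n=R$, the first bound and \eqref{Wup} give $r\sqrt R\le676e<1900$. If $n=r$, the second gives $R\sqrt r\le676e^2<5000$. Both conclusions contradict \eqref{large}.
\end{proof}

\section{Proof of Theorem \ref{below}}

Fix $i$ and all coordinates of $y$ except $y_i$. The laws of $X_i$ under $P_y$ form a one-dimensional exponential family satisfying \eqref{eq}. It suffices to show that every such family has zero third cumulant. Indeed, $\partial_i^3k=0$ for all $i$ makes $k$ a polynomial. Then $L=e^k$ has no complex zero, and Lemma \ref{ref} applies.

So let $1<p<4$, $p\ne2$, and let $\mu$ be a measure on $\R$, not concentrated at one point. We assume that its Laplace transform is finite everywhere and that $\E_y\psi(X-m(y))=0$ for all $y$. Put $V=k''$, let $U_y$ be the standardized variable $(X-m(y))/\sqrt{V(y)}$ under $P_y$, and set
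\[
\delta=\sup_y|\E U_y^3|,\qquad \rho=\sup_y\big|\,\E|U_y|^p-\kappa\big| .
\]
In this section, $c$, $C$ and all implied constants are absolute.

Suppose that $0<\delta\le3$. Given $y_0$, we may replace $\mu$ by the law of $U_{y_0}$ without changing $\delta$, $\rho$ or the hypothesis. We call this \emph{normalizing at $y_0$}. Then $k(0)=m(0)=0$ and $V(0)=1$. Since $(V^{-1/2})'=-\frac12\E U_y^3$, for $|y|\le1/\delta$ we have $\frac49\le V\le4$, and hence
\begin{equation}\label{sc}
|k'''|\le8\delta,\quad|V-1|\le8\delta|y|,\quad|m-y|\le4\delta y^2,\quad
\big|k-\tfrac12y^2\big|\le\tfrac43\delta|y|^3 .
\end{equation}
Also $k(\pm\frac13)\le\frac29$, because $V\le4$. Since $y_0$ was arbitrary,
\begin{equation}\label{tail}
\E e^{|U_y|/3}\le3\qquad\text{for all }y.
\end{equation}

We now invert the linearized equation. Let
\[
\Psi(u)=\psi(u)-\kappa u,\qquad K(u)=\Psi(u)e^{-u^2/2},\qquad H(u)=(u^3-3u)e^{-u^2/2}.
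\]
The power series of $M$ gives $M(x)-1=\frac{2-p}3xF(x)$, where
\[
F(x)=\sum_{n\ge0}f_n\frac{x^n}{n!},\qquad f_n=\frac{(2-p/2)_n}{(5/2)_n\,(n+1)},
\]
and $(\cdot)_n$ is the rising factorial. Because $1<p<4$, the $f_n$ are positive and decreasing. So $0\le F^{(j)}\le F$ on $[0,\infty)$ for all $j$, and $F$ grows faster than any polynomial. Define $\chi$ by
\[
\hat\chi(\xi)=\int\chi(y)e^{i\xi y}\,dy=\frac6{(p-2)\kappa\,F(\xi^2/2)} .
\]
Then $|\hat\chi^{(j)}(\xi)|\le C_j(1+|\xi|)^j|\hat\chi(\xi)|$, so $\chi$ is a Schwartz function. Comparing Fourier transforms by \eqref{symbol} gives $H=\chi*K$. Put
\[
N_p=\int(1+|y|)^6|\chi(y)|\,dy\ \ge\ |\hat\chi(0)|\ \ge\ 1 .
\]

\begin{lem}\label{gap}
There is an absolute $\delta_0>0$ such that $0<\delta\le\delta_0$ implies $CN_p(\rho+\delta)\ge1$.
\end{lem}

\begin{proof}
Normalize at an arbitrary point, and let $R=\delta^{-1/3}$. As in \cite{LMP,B1}, we divide $\mu$ by a Gaussian to obtain a convolution. Let $\nu$ be the restriction of $e^{x^2/2}\mu(dx)$ to $[-2R,2R]$. By \eqref{sc},
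\[
\int e^{-(x-y)^2/2}\nu(dx)\le e^{k(y)-y^2/2}\le C\qquad(|y|\le2R).
\]
So $\nu$ gives mass at most $C$ to every unit interval. By \eqref{tail} and $H=\chi*K$,
\begin{equation}\label{rep}
\E U_0^3+O(\delta^2)=\int H\,d\nu=\int\chi(y)I(y)\,dy,\qquad I(y)=\int K(x-y)\,\nu(dx).
\end{equation}
We have $|I|\le C$ everywhere, so the region $|y|>R$ contributes $O(N_p\delta^2)$. For $|y|\le R$, \eqref{sc} and \eqref{tail} give
\[
I(y)=e^{k(y)-y^2/2}\,\E_y\Psi(X-y)+O(\delta^2).
\]

Fix $|y|\le R$. There is $s$ with $m(s)=y$ and $|s|\le\frac94|y|$. Put $\tau=y-s$, so that $|\tau|\le C\delta y^2\le C\delta^{1/3}$. Under $P_s$ the variable $Y=X-y$ is centered. Hence $\E_se^{\tau Y}\ge1$, and the hypothesis gives $\E_s\Psi(Y)=0$. Using \eqref{tail},
\[
|\E_y\Psi(Y)|=\frac{|\E_s[\Psi(Y)(e^{\tau Y}-1)]|}{\E_se^{\tau Y}}
\le|\tau|\,\big|\E_s[Y\Psi(Y)]\big|+C\tau^2 .
\]
Moreover,
\[
\E_s[Y\Psi(Y)]=V(s)^{p/2}\,\E|U_s|^p-\kappa V(s)=O(\rho+\delta|y|).
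\]
Thus $|I(y)|\le C\delta(\rho+\delta)(1+|y|)^4$ for $|y|\le R$, and \eqref{rep} gives $|\E U_0^3|\le CN_p\,\delta(\rho+\delta)$. Take the supremum over the point of normalization and divide by $\delta$.
\end{proof}

We prove (ii) first. By the last bound in \eqref{sc}, the moment generating functions of the $U_y$ tend to that of $Z$ as $\delta\to0$, uniformly in $y$ and $\mu$. Together with \eqref{tail}, this shows that $\rho\to0$. For fixed $p$, Lemma \ref{gap} therefore excludes all sufficiently small $\delta>0$.

To prove (i), let $p=4-\varepsilon$ with $0<\varepsilon\le1$, and suppose that $\delta>0$. Differentiating $\E_y\psi(X-m(y))=0$ in $y$ gives
\[
\E|U_y|^p=(p-1)\E|U_y|^{p-2}\le3 .
\]
Hence $\delta\le3$, and \eqref{sc} and \eqref{tail} hold. We have
\[
|u^3-\psi(u)|+\big|u^4-|u|^p\big|\le C\varepsilon(1+|u|^5).
\]
Since $\E\psi(U_y)=0$, it follows that $\delta\le C\varepsilon$ and $\rho\le C\varepsilon+\sup_y|\E U_y^4-3|$. After normalization, $\E U_0^4-3=k^{(4)}(0)$. On $[-\frac13,\frac13]$ we have $|k'''|\le8\delta$ and, by \eqref{tail}, $|k^{(5)}|\le C$. Taylor's formula with step $\sqrt\delta/6$ gives $|k^{(4)}(0)|\le C\sqrt\delta$. Therefore
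\[
\rho+\delta\le C\sqrt\varepsilon .
\]
Finally, $f_{15}\ge c\varepsilon$, so $F(\xi^2/2)\ge1+c\varepsilon\xi^{30}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
N_p\le C\sum_{j=0}^7\|\hat\chi^{(j)}\|_{L^2}
\le C\left(\int\frac{(1+|\xi|)^{14}}{(1+c\varepsilon\xi^{30})^2}\,d\xi\right)^{1/2}
\le C\varepsilon^{-1/4}.
\]
For small $\varepsilon$ we have $\delta\le\delta_0$, and Lemma \ref{gap} gives $1\le C\varepsilon^{1/4}$. This is false once $\varepsilon$ is below an absolute constant. \qed

\section{Proof of Proposition \ref{iso}}

Regard the posterior as a function of $(y,\beta)$. Put $Y=X-m$ and
\[
S_r=\E[\sgn(Y)|Y|^r],\qquad A_r=\E|Y|^r,\qquad V=A_2,\qquad
\mathcal D=-2\partial_\beta-2m\,\partial_y .
\]
For a $C^1$ function $g$ whose derivative has polynomial growth,
\[
\partial_y\E g(Y)=\E[Yg(Y)]-V\,\E g'(Y),\qquad
\mathcal D\,\E g(Y)=\E[(Y^2-V)g(Y)]-S_3\,\E g'(Y).
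\]
Let $r=p-1>3$. These rules give
\begin{align}
(\partial_y^2-\mathcal D)S_r&=-2rVS_r+r(r-1)V^2S_{r-2},\label{d1}\\
\mathcal DS_{r-2}&=S_r-VS_{r-2}-(r-2)A_{r-3}S_3 .\label{d2}
\end{align}
Suppose that $S_r(\cdot,\beta_n)=0$ for distinct $\beta_n\to\beta_0\in(0,\infty)$. The function $S_r$ is $C^3$. By Rolle's theorem, it vanishes on the line $\beta=\beta_0$ together with all its derivatives of order at most three. Since $q$ is not a point mass, $V$ and $A_{r-3}$ are positive. By \eqref{d1}, $S_{r-2}$ and its first derivatives vanish on this line. Then \eqref{d2} gives $k'''=S_3=0$ there. So $q$ is Gaussian by Lemma \ref{ref}, contrary to the assumption. \qed

\end{document}
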